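# Non-reversible Swap Windows for Optimal Memoryless Ranking from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-optimal algorithms for ranking from noisy comparisons keep records of past outcomes. We study a learner whose only memory is its current ranking: it compares two positions, swaps according to the answer, and forgets. Suppose each answer is wrong with probability at most $1/2-\gamma$. We give a deterministic schedule of $O(\gamma^{-2}n\log n)$ comparisons that puts all $n$ items within $O(\gamma^{-1}\log n)$ of their ranks with probability $1-1/n$. Its expected total displacement is at most $n/\gamma$. All three bounds are optimal up to constants for $\gamma\ge n^{-1/2}$. To our knowledge, the best previous bound was $O(n\log n(\log\log n)^2)$ comparisons at constant noise. When the only errors are failed swaps, we sort exactly with $O(n\log n)$ comparisons, which settles a question going back to Yao and Yao (1985). The schedule is built from windows of even–odd swaps, as in non-reversible parallel tempering, with sizes graded so that the logarithmic cost of reliability is paid only once.

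## 1 Introduction

A list holds $n$ items with unknown ranks $1,\dots,n$. A *compare–swap* on positions $i<j$ asks which of the two items is smaller and puts the reported one at $i$. We make one assumption on the feedback.

- **(A1) Margin.** Each compare–swap uses fresh independent randomness and errs with probability at most $p=\frac12-\gamma$, where $0<\gamma\le\frac14$. The error probability may depend on the step and on the ordered pair of items received.

A *schedule* is a sequence of compare–swaps fixed in advance, and a *round* is a set of them on disjoint positions. A schedule is memoryless, since past answers affect the future only through the order of the list. Ladder tournaments and swap-based local search store their progress in this way. If the item of rank $x$ ends at position $\pi(x)$, we measure the error by

$$D_{\max}=\max_x|\pi(x)-x|,\qquad D_{\rm tot}=\sum_x|\pi(x)-x| .$$

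Majority votes are unavailable, because a new comparison of a pair erases the previous one. Moreover, each long-range comparison risks throwing a well-placed item far away. The question is whether these obstacles force a memoryless learner to use more comparisons than an unrestricted one. We show that they cost only a constant factor.

Throughout, logarithms are natural unless marked, and

$$\lambda=\frac{1-p}{p},\qquad\text{so that}\qquad 4\gamma\le\log\lambda\le5\gamma\quad\text{and}\quad\lambda-1\ge4\gamma .$$

## 2 Preliminaries

**Ranking with memory.** At constant noise, $\Theta(n\log n)$ adaptive comparisons recover the ranking exactly (Feige et al. 1994), and the leading constant is known (Gu and Xu 2023). Geissmann et al. (2019) treat errors that persist under repetition. These algorithms choose their queries from stored information.

**Random swaps.** Random adjacent compare–swaps reach an accurate equilibrium, but need $\Theta(n^2)$ steps (Benjamini et al. 2005). Gavenčiak, Geissmann and Lengler (2019) allow longer swaps and find a trade-off: a longer range converges faster, to a worse ranking.

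**DEO.** The deterministic even–odd (DEO) scheme alternates between the pairs $(i,i+1)$ with $i$ odd and those with $i$ even. It is known in sorting as odd–even transposition. In parallel tempering it makes particles move ballistically when rejections are rare (Syed et al. 2022).

**Windows.** Deng et al. (2023) drive DEO by noisy comparisons of energies and group the attempts into windows, with at most one swap per pair in a window. With $P$ chains and rejection rate $r$, a window of size about $\log P/(-\log r)$ lets a particle cross all the stages without turning back. We take from this work the use of DEO with noisy comparisons. Our windows differ from theirs in two ways. Repeating one pair does not suppress wrong swaps, so our windows extend along the list as well as in time. A uniform window size costs an extra logarithm, so our sizes vary across a hierarchy.

**Fault-tolerant circuits.** Yao and Yao (1985) asked how many comparators are needed to sort when each may fail to swap. The closest work to ours is by Leighton, Ma and Plaxton (1997). They sort with $O(n\log n\log\log n)$ comparators in that model. For wrong answers at a constant rate, they reach $D_{\max}=O(\log n)$ with $O(n\log n(\log\log n)^2)$ comparators and show that logarithmic displacement is unavoidable.

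**Halvers.** We borrow approximate splitting by expanders from Ajtai, Komlós and Szemerédi (1983). The plan of repeatedly halving a block size and repairing the list comes from Goodrich (2014). Our repair step has the shape of the prefix tree of Brent and Kung (1982).

**Thresholds.** Fix a threshold, label the items of rank at most the threshold by $0$, and label the others by $1$. For a list of positions containing $z$ zeros, let $h(i)$ count the ones among its first $i$ positions. The list is *$w$-sorted* if all ones lie after position $z-w$ and all zeros lie at or before position $z+w$. If the full list is $w$-sorted for every threshold, then $D_{\max}\le w$. Also, $D_{\rm tot}$ is the sum of $2h(z)$ over all thresholds.

Lemmas 1–4 concern one fixed threshold. Operations on disjoint positions commute under (A1), so we analyze them one at a time, conditionally on the entire past.

## 3 Optimal non-reversible schedule for ranking

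### 3.1 Windows of DEO rounds

A *window of scale $w$* on a list of positions consists of $\lceil5w/\gamma\rceil+1$ DEO rounds on that list.

A *group* is a set of $G$ consecutive positions, and its *count* is its number of ones. Consider two groups holding $K$ ones in total. Their *exact split* replaces the counts by

$$\big(\max(0,K-G),\ \min(G,K)\big).$$

Any other operation on these groups leaves some number $e\ge0$ of additional ones in the left group. We call $e$ its *error*, and we call $\kappa=\min(K,2G-K)$ the *mixed mass* of the pair. An operation is a *splitter of accuracy $\eta$* if, for every input,

$$\mathbb E\,\lambda^{e}\le\lambda^{\eta\kappa}. \tag{1}$$

**Lemma 1.** Assume (A1).

(a) Apply a window of scale $w$ to a $w$-sorted list. For each integer $0\le s\le w$, the result fails to be $s$-sorted with probability at most $\lambda^{-s}/\gamma$. Moreover, $\mathbb E\,h(z)\le0.3/\gamma$ afterwards.

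(b) A window of scale $g$ on two groups of size $g$ is a splitter of accuracy $1/(\gamma g)$.

The proof is in Appendix B.1. Although a single compare–swap cannot be made reliable, a window is a reliable operation on counts.

### 3.2 Splitting large groups

A window on two large groups takes too long. We instead cut the groups into small cells and run windows along the edges of an expander.

**Lemma 2.** For every $\eta\in(0,1]$ and every power of two $G$, there is a splitter for groups of size $G$ with accuracy $\eta+1/(\gamma G)$ and $O(\gamma^{-2}\eta^{-5})$ rounds.

The proof is in Appendix B.2. The number of rounds is bounded independently of $G$.

### 3.3 Analysis of a round trip

Consider a list of $N$ groups of size $G$, where $N\ge4$ is a power of two. Cut it into a left part, a nonempty *zone* and a right part, each made of consecutive groups. Ones in the left part and zeros in the right part are *strays*. The list is

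- *tidy* if some cut has a zone of at most $8$ groups and at most $G/2$ strays on each side;
- *$L$-clean* if some cut has a zone of at most $L$ groups and no strays.

A round trip carries the strays up through sparser and sparser lists, and then back down to the zone.

> **Trip**(list of $N$ groups)
>
> 1. If $N>4$, cut the list into blocks of four consecutive groups and apply **Gather** to each block.
> 2. If $N>4$, apply **Trip** to the *outer list*, formed by the first and last group of every block.
> 3. Apply **Settle** to the list.

The subroutines are meant to have the following effects.

- **(R1)** If a block has at most $G/2$ ones, Gather puts them all in its last group. If it has at most $G/2$ zeros, Gather puts them all in its first group.
- **(R2)** Settle turns a $20$-clean list into a $2$-clean list.

**Lemma 3.** Suppose that the input is tidy and that every call satisfies (R1) and (R2). Then every recursive call receives a tidy list, every Settle receives a $20$-clean list, and the output is $2$-clean.

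The proof is in Appendix C.1. We use three versions of the trip.

**Exact trip.** Gather is $4$ DEO layers of exact splits on neighboring groups, and Settle is $20$ such layers. This version is only a reference for the analysis.

**Coarse trip.** Each exact split at recursion depth $j\ge0$ is replaced by the splitter of Lemma 2 with

$$\eta_j=c_0\max\{2^{-j/6},\,1/R\},\qquad R=\lceil\log_2n\rceil, \tag{2}$$

where $c_0$ is a small absolute constant.

**Fine trip.** Gather is one window of scale $4G$ on the positions of the block. Settle is one window of scale $20G$ on all positions of the current list.

### 3.4 Analysis of window sizes and comparison cost

The choice (2) balances two sums. The accuracies have a small sum, so most strays survive all stages of a trip. Depth $j$ involves only a $2^{-j}$ fraction of the positions, so the larger windows used there add only a constant factor to the cost.

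> **Algorithm 1.** Memoryless ranking with graded windows.
>
> **Input:** $n$, margin $\gamma$, failure probability $\delta$.
>
> 1. Let $G_\star$ be the least power of two that is at least $C_0\gamma^{-1}\log(n/\delta)$, for a large absolute constant $C_0$.
> 2. Pad the list on the right with infinitely large dummy items, up to the least power of two $\bar n\ge\max(n,4G_\star)$.
> 3. Run a coarse trip for each group size $G=\bar n/4,\bar n/8,\dots$ that is at least $2G_\star$.
> 4. Run a fine trip with group size $G_\star$.

Comparisons with a dummy are deleted. In the analysis they are error-free and change nothing.

**Lemma 4.** Let $G\ge2G_\star$. A coarse trip uses $O(\gamma^{-2}\bar n)$ comparisons and $O(\gamma^{-2}\log^6n)$ rounds. If the list is tidy for group size $G$, then with probability at least $1-\lambda^{-G/16}$ the trip leaves it tidy for group size $G/2$.

Thus each halving of the scale has linear cost. Windows long enough to succeed everywhere at once are needed only in the fine trip.

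**Theorem 1.** Assume (A1) with $1/n\le\gamma\le1/4$, and let $0<\delta\le1/2$. Algorithm 1 is a deterministic schedule with

$$O\big(\gamma^{-2}\,n\log(n/\delta)\big)$$

comparisons and $O(\gamma^{-2}(\log^7n+\log n\log\frac1\delta))$ rounds. For every initial order,

$$\mathbb P\left(D_{\max}>\left\lceil\frac{\log(2n/(\gamma\delta))}{\log\lambda}\right\rceil\right)\le\delta,\qquad \mathbb E\,D_{\rm tot}\le\frac n\gamma .$$

The proofs are in Appendices C.2 and C.3. Table 1 compares the schemes.

| Scheme | Memoryless | Comparisons | $D_{\max}$ |
|---|---|---|---|
| Feige et al. (1994) | no | $\Theta(n\log n)$ | $0$ |
| Adjacent swaps | yes | $\Theta(n^2)$ | $O(\log n)$ |
| Leighton et al. (1997) | yes | $O(n\log n(\log\log n)^2)$ | $O(\log n)$ |
| **Algorithm 1** | yes | $\boldsymbol{O(n\log n)}$ | $O(\log n)$ |

*Table 1: Ranking at constant noise with failure probability $1/n$.*

### 3.5 Discussion of optimality

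**Theorem 2.** Let the initial order be uniformly random, and let every comparison err with probability exactly $p$.

(a) After any schedule, every item lies outside any given set of $j$ positions with probability at least $(1-j/n)\lambda^{-j}$. Hence $\mathbb P(D_{\max}>\Delta)\le\delta$ requires

$$\Delta+1\ge\min\left\{\frac n2,\ \frac{\log(1/(2\delta))}{\log\lambda}\right\}.$$

Also, $\mathbb E\,D_{\rm tot}=\Omega(n/\gamma)$ whenever $\gamma\ge1/n$.

(b) Suppose that an adaptive algorithm with unlimited memory makes at most $T$ comparisons and achieves $D_{\max}\le\Delta$ with probability at least $1/2$. Then

$$4\gamma^2T\ge\frac n2\log\frac{n}{e(2\Delta+1)}-\log2 .$$

The proof is in Appendix D.1. Part (b) is the standard information bound. Part (a) captures the dependence on the margin and applies to schedules of any length.

For $\delta=1/n$ and $\gamma\ge n^{-1/2}$, Algorithm 1 therefore has the best accuracy of any schedule, up to constants. No algorithm reaches that accuracy with asymptotically fewer comparisons. In particular, the trade-off between speed and quality seen for random swaps of a fixed range disappears when the range may vary over time.

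## 4 Exact ranking under failed swaps

Suppose now that each comparator independently does nothing with probability at most a constant $q<1$, and is otherwise correct. Repeating a comparator $W$ times is then a window in the sense of Deng et al.: it swaps at most once and fails with probability at most $q^W$. Using $W=\Theta(\log n)$ throughout an optimal sorting network costs $O(n\log^2n)$ comparators. Graded windows remove this overhead.

**Corollary 1.** For every fixed $q<1$, there is a deterministic schedule of $O(n\log(n/\delta))$ comparators that sorts every input exactly with probability at least $1-\delta$.

The proof is in Appendix D.2. For $\delta=1/n$, this matches the $\Omega(n\log n)$ bound that holds even without faults.

## 5 Conclusion

A learner that stores nothing but its ranking can reach the best accuracy available to such learners, using as few comparisons as an unrestricted learner needs for that accuracy. DEO windows turn noisy compare–swaps into reliable operations on groups, and grading the windows makes each halving of the scale cost $O(\gamma^{-2}n)$.

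We have not optimized the number of rounds. At constant noise we use $O(\log^7n)$, whereas Leighton et al. use $O(\log^2n)$ with more comparisons. We leave open whether one schedule can achieve both $O(n\log n)$ comparisons and $O(\log^2n)$ rounds.

## Appendix A. Background

**(F1) Expanders.** For all $M\ge1$ and $d\ge3$, there is a bipartite multigraph on $M+M$ vertices that is a union of $d$ perfect matchings and whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$ (Marcus et al. 2018). Put $\sigma=2/\sqrt d$. By the expander mixing lemma, two sets on opposite sides with densities $a,b$ and no edge between them satisfy

$$ab\le\sigma^2(1-a)(1-b).$$

**(F2) Block sorting.** $L$ rounds of odd–even transposition sort $L$ items. A sorting network also sorts groups of equal size when each comparator is replaced by an exact split (Knuth 1998, §5.3.4, Exercises 37–38).

**(F3) Perturbation.** Both outputs of an exact split are nondecreasing in $K$, and they sum to $K$. An exact split is therefore nonexpansive on count vectors in $\ell_1$. An error $e$ moves the vector by $2e$. Consequently, a sequence of inexact splits with total error $E$ stays within $\ell_1$ distance $2E$ of the exact run from the same input.

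## Appendix B. Analysis of windows

### B.1 Proof of Lemma 1

We use the exponential transform of the height function, a standard tool for asymmetric exclusion processes (see Labbé and Lacoin 2019).

Let the list have $m$ positions, $K$ ones and $z=m-K$ zeros. Let $h_t$ be the height function after $t$ rounds, and set $v_t(i)=\mathbb E\lambda^{h_t(i)}-1$. Then $v_t(0)=0$ and $v_t(m)=\lambda^K-1$.

Call $i$ *active* in a round if $(i,i+1)$ is compared. Only active heights change. For active $i$,

$$v_t(i)\le(1-p)\,v_{t-1}(i-1)+p\,v_{t-1}(i+1). \tag{3}$$

To check this, condition on the past and put $a=h_{t-1}(i-1)$.

- For two zeros, all three heights equal $a$.
- For two ones, equality holds because $(1-p)+p\lambda^2=\lambda$.
- For a mixed pair, $h_{t-1}(i+1)=a+1$ and $\mathbb E\lambda^{h_t(i)}\le\lambda^a(1-p+p\lambda)$.

Let $\varrho=2\sqrt{p(1-p)}\le e^{-2\gamma^2}$. For $A,B\ge0$, the function

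$$\varphi_t(i)=A\lambda^i+B\varrho^t\lambda^{i/2}$$

satisfies (3) with equality and is nonincreasing in $t$. Suppose that $v_0\le\varphi_0$ and $\lambda^K-1\le A\lambda^m$.

For $t\ge2$, each neighbor of a site active in round $t$ is an endpoint or was active in round $t-1$. Induction gives $v_t\le\varphi_t$ at active sites and endpoints. Hence $v_t\le\varphi_{t-1}$ everywhere. A window of scale $w$ has $T$ rounds with $\varrho^{T-1}\le e^{-10\gamma w}\le\lambda^{-2w}$, so

$$v_T(i)\le A\lambda^i+B\lambda^{i/2-2w}. \tag{4}$$

The argument holds for either starting parity. It therefore also applies after reversing the list and exchanging the labels.

*(a)* Take $A=\lambda^{-z}$ and $B=\lambda^{(3w-z)/2}$. Initially $h_0(i)=0$ for $i\le z-w$, and $h_0(i)=i-z$ for $i\ge z+w$. In between, $h_0(i)\le w$. The hypotheses on $\varphi$ follow.

For $0\le s\le\min(w,z)$, inequality (4) gives

$$v_T(z-s)\le\lambda^{-s}+\lambda^{-(s+w)/2}\le2\lambda^{-s}.$$

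Thus some one lies at or before position $z-s$ with probability at most $2\lambda^{-s}/(\lambda-1)\le\lambda^{-s}/(2\gamma)$. This is trivial if $s>z$. Adding the symmetric bound for zeros proves the tail estimate. Taking $s=0$ and using Jensen's inequality gives $\mathbb Eh_T(z)\le\log3/\log\lambda\le0.3/\gamma$.

*(b)* Here $m=2g$. By symmetry assume $K\le g$, so that $e=h_T(g)$ and $\kappa=K$. Take $B=\lambda^K-1$ and $A=B\lambda^{-2g}$. By (4) and the convexity of $K\mapsto\lambda^K-1$,

$$\mathbb E\lambda^e-1\le2(\lambda^K-1)\lambda^{-g}\le 2K/g .$$

Hence $\mathbb E\lambda^e\le \exp(2K/g)\le\lambda^{K/(\gamma g)}$. ∎

### B.2 Proof of Lemma 2

Let $d=\lceil64/\eta^2\rceil$, and let $g$ be the least power of two that is at least $2d/(\gamma\eta)$. If $G\le g$, use a single window and Lemma 1(b).

Otherwise, cut each group into $M=G/g$ cells of size $g$ and take the graph in (F1), for which $\sigma\le\eta/4$. For each of its $d$ matchings in turn, run a window of scale $g$ on every matched pair of cells. In both cases the number of rounds is $O(dg/\gamma)=O(\gamma^{-2}\eta^{-5})$.

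**Exact splits.** First replace the windows by exact splits of cells, and call the resulting error $e_0$. By symmetry assume $K\le G$.

After a split, its left cell has no ones or its right cell has no zeros. Left cells only lose ones and right cells only gain them, so this property persists. At the end, no edge joins a left cell containing a one to a right cell containing a zero. Let $a$ and $b$ be the densities of these two sets of cells.

Put $k=K/G$ and $y=e_0/G$. Then $y\le a$ and $1-b\le k-y$. By (F1),

$$y(1-k+y)\le ab\le\sigma^2k .$$

If $k\le1/2$, this gives $y\le2\sigma^2k$. Otherwise it gives $y\le\sigma\le2\sigma k$. In both cases $e_0\le\eta\kappa/2$.

**Windows.** Let $E$ be the total error of the actual windows. The actual and exact runs contain the same number of ones. By (F3), their left totals differ by at most $E$, so $e\le e_0+E$.

In each matching, the mixed masses of the cell pairs sum to at most $\kappa$. Applying Lemma 1(b) conditionally, window by window, gives

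$$\mathbb E\lambda^E\le\lambda^{d\kappa/(\gamma g)}\le\lambda^{\eta\kappa/2}.$$

This proves (1). ∎

## Appendix C. Analysis of round trips

### C.1 Proof of Lemma 3

We use induction on $N$. A list of four groups is $20$-clean, so the base case is (R2).

For $N>4$, enlarge the zone to a union $Z$ of at most three blocks. Gather acts within blocks, so it preserves the number of strays on each side of $Z$. By (R1), it moves them all into outer groups. Every inner group outside $Z$ is then all zeros on the left and all ones on the right.

Let the outer list have $a$ groups to the left of $Z$ and $b\le6$ groups in $Z$. This list is tidy, and its number $z'$ of zeros satisfies

$$aG-G/2\le z'\le(a+b)G+G/2 .$$

By induction, the recursive call leaves it $2$-clean, say with a zone formed by its groups $c+1$ and $c+2$. Then $cG\le z'\le(c+2)G$, and so $a-2\le c\le a+b$.

The new zone thus lies within two outer groups of $Z$, that is, within one block on either side. The full list has no strays outside these five blocks, so it is $20$-clean. Applying (R2) completes the induction. ∎

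### C.2 Proof of Lemma 4

A trip has at most $R$ recursion depths, and each depth has at most $24$ layers of splits.

**The exact trip.** By (F2), Gather sorts the counts of each block, so (R1) holds. During Settle, splits involving a group outside a clean zone change nothing, and (F2) sorts the zone. Hence (R2) holds and Lemma 3 applies.

The proof of that lemma also shows what each layer receives. The current list has a zone of at most $20$ groups and at most $G/2$ strays on each side. A layer pairs neighboring groups, so at most $11$ of its pairs touch the zone, each with mixed mass at most $G$. The other pairs have total mixed mass at most $G$. Every layer of the exact trip therefore has mixed mass at most $12G$.

**The coarse trip.** Let $E$ be the total error of all splitters in the trip. Mixed mass is $1$-Lipschitz in the counts. By (F3), every layer of the coarse trip has mixed mass at most $12G+2E$.

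The sum of the accuracies over all layers is at most

$$H=24\sum_{j<R}\Big(\eta_j+\frac1{\gamma G}\Big)\le24\Big(11c_0+\frac{R}{\gamma G_\star}\Big)\le\frac1{400},$$

provided $c_0$ is small and $C_0$ is large.

Number the splitters in order of execution, and let $e_i,\kappa_i,\alpha_i$ be their errors, mixed masses and accuracies. By (1), the partial products of $\lambda^{e_i-\alpha_i\kappa_i}$ form a supermartingale. By Markov's inequality, with probability at least $1-\lambda^{-G/16}$,

$$E\le\sum_i\alpha_i\kappa_i+\frac G{16}\le H(12G+2E)+\frac G{16}.$$

On this event $E\le G/8$. The output is then within $\ell_1$ distance $G/4$ of the $2$-clean output of the exact trip. After halving the groups, it has a zone of at most four groups and at most $G/4$ strays on each side. It is therefore tidy for group size $G/2$.

**Cost.** Depth $j$ involves $\bar n2^{-j}$ positions for $O(\gamma^{-2}\eta_j^{-5})$ rounds. By (2), the number of comparisons is

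$$O\Big(\gamma^{-2}\bar n\sum_{j\ge0}2^{-j}2^{5j/6}\Big)=O(\gamma^{-2}\bar n).$$

The number of rounds is $O(\gamma^{-2}R\cdot R^5)$. ∎

### C.3 Proof of Theorem 1

**Accuracy.** Fix a threshold $z<n$. Any list of four groups is tidy. By Lemma 4, the list is tidy for group size $G_\star$ when the fine trip begins, except with probability at most $R\lambda^{-G_\star/16}$.

In the fine trip, apply Lemma 1(a) with $s=G_\star/2$.

- A block is always $4G_\star$-sorted. If it has at most $G_\star/2$ ones and becomes $s$-sorted, all its ones lie in its last group. The same reasoning applies to zeros, which gives (R1).
- A $20$-clean list is $20G_\star$-sorted. Once it is $s$-sorted, its strays are confined to $G_\star$ consecutive positions. These meet at most two groups, which gives (R2).

There are at most $2n$ windows, and each violates its requirement with conditional probability at most $\lambda^{-G_\star/2}/\gamma$. By Lemma 3, the full list is $20G_\star$-sorted before the last window, except with probability at most

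$$R\lambda^{-G_\star/16}+\frac{2n}{\gamma}\lambda^{-G_\star/2}\le3n^2\Big(\frac\delta n\Big)^{C_0/4}\le\frac{\delta}{2n^2}.$$

Let $\Delta=\lceil\log(2n/(\gamma\delta))/\log\lambda\rceil$, which is at most $20G_\star$. Apply Lemma 1(a) to the last window with $s=\Delta$, and sum over thresholds:

$$\mathbb P(D_{\max}>\Delta)\le n\Big(\frac{\delta}{2n^2}+\frac{\lambda^{-\Delta}}\gamma\Big)\le\delta .$$

The same lemma, together with $h(z)\le n$, gives

$$\mathbb E D_{\rm tot}\le2n\Big(\frac{0.3}\gamma+n\cdot\frac{\delta}{2n^2}\Big)\le\frac n\gamma .$$

**Cost.** If $\bar n=4G_\star$, the schedule is a single window. It has $O(G_\star/\gamma)$ rounds, each with at most $n$ undeleted comparisons.

Otherwise $\bar n<2n$. There are at most $R$ coarse trips, which together use $O(\gamma^{-2}n\log n)$ comparisons and $O(\gamma^{-2}\log^7n)$ rounds. The fine trip uses

$$\sum_{j\ge0}\bar n2^{-j}\cdot O(G_\star/\gamma)=O\big(\gamma^{-2}n\log(n/\delta)\big)$$

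comparisons and $O(RG_\star/\gamma)$ rounds. ∎

## Appendix D. Lower bounds and failed swaps

### D.1 Proof of Theorem 2

*(a)* Fix an item, and let $f(A)$ be the probability that it currently lies outside the set $A$ of positions. Define

$$\tau_j=\frac{\lambda^{-j}-\lambda^{-n}}{1-\lambda^{-n}},\qquad\text{so that}\qquad\tau_j=(1-p)\tau_{j+1}+p\,\tau_{j-1}.$$

We claim that $f(A)\ge\tau_{|A|}$ for all $A$ at all times. Initially $f(A)=1-|A|/n$, so the claim follows from the convexity of $\tau$.

A compare–swap on a pair $S$ changes $f(A)$ only if $A$ contains exactly one position of $S$. If the item is in $S$, it goes to either position with probability at least $p$. The new value is thus at least

$$(1-p)f(A\cup S)+p\,f(A\setminus S)\ge\tau_{|A|},$$

which proves the claim. The concavity of $y\mapsto1-\lambda^{-y}$ gives $\tau_j\ge(1-j/n)\lambda^{-j}$.

For $D_{\max}$, take the item of rank $1$ and the first $\Delta+1$ positions. For $D_{\rm tot}$, take any item and the positions within $s=\lfloor1/(8\gamma)\rfloor$ of its rank. There are at most $1/(2\gamma)\le n/2$ such positions. The item is therefore displaced by at least $s+1>1/(8\gamma)$ with probability at least $\frac12\exp(-5/2)$.

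*(b)* Each answer passes through a binary symmetric channel of capacity at most $4\gamma^2$ nats. The transcript therefore carries at most $4\gamma^2T$ nats about the ranking. Any output is within $\Delta$ of at most $(2\Delta+1)^n$ rankings. Fano's inequality gives

$$\tfrac12\log\frac{n!}{(2\Delta+1)^n}\le4\gamma^2T+\log2 ,$$

and $n!\ge(n/e)^n$ finishes the proof. ∎

### D.2 Proof of Corollary 1

We may assume $n\ge4$ and $\delta\le1/2$. Repeat every comparator a constant number of times, so that it fails with probability at most $1/4$. Theorem 1 with $\gamma=1/4$ gives $D_{\max}\le\Delta=O(\log(n/\delta))$ with probability at least $1-\delta/2$.

Append $2T$ DEO rounds. We analyze them by an exponential potential, in the manner of Greenberg et al. (2009).

Fix a threshold $z$ and put $Y(i)=2h(i)-i$. The sorted list has the profile $Y^*(i)=|i-z|-z$, and always $Y\ge Y^*$. Define

$$\psi(i)=4^{Y(i)+z}\,\mathbf 1\{Y(i)>Y^*(i)\}.$$

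A nonzero value of $\psi$ is at least $1$. For a $\Delta$-sorted list, $\psi\le4^{3\Delta}$.

A working comparator at $(i,i+1)$ sets $Y(i)$ to $\max\{Y(i-1),Y(i+1)\}-1$. If the new value exceeds $Y^*(i)$, the maximizing neighbor also lies strictly above $Y^*$. A failed comparator changes nothing. Hence the new value $\psi'(i)$ satisfies

$$\mathbb E[\psi'(i)\mid\text{past}]\le\tfrac14\big(\psi(i-1)+\psi(i)+\psi(i+1)\big).$$

Since $\psi$ vanishes at the endpoints, $\max_i\mathbb E\psi(i)$ shrinks by a factor $3/4$ every two rounds. By a union bound over positions and thresholds, the list remains unsorted with probability at most $n^2\,4^{3\Delta}(3/4)^T$. This is at most $\delta/2$ for some $T=O(\log(n/\delta))$, so the appended rounds use $O(n\log(n/\delta))$ comparators. ∎
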